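\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Near-Optimal Competitive Self-Play Policy Optimization\\ with One Exploiter per Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbation-based self-play trains each agent by gradient steps against a selected opponent and returns the last iterate. Zhong, Zhou and Peng showed that it reaches an $\eps$-equilibrium of a convex-concave game, provided the candidate opponents are rich enough to certify equilibrium. Their analysis uses on the order of $\eps^{-6}$ trajectories. We remove the richness assumption and reduce the cost to $\tO(\eps^{-2})$, which is optimal up to logarithms. It suffices that each learner's candidates include one exploiter, trained against it at a constant rate, while the learner's own rate decays geometrically. The guarantee holds with high probability and needs no smoothness, averaging, regularization, anchoring or mini-batches. For smooth payoffs, a lookahead opponent reduces the number of updates to a near-optimal $\tO(\eps^{-1})$. We also prove that a population is necessary: a single pair of gradient learners needs $\Omega(\eps^{-4})$ samples in Matching Pennies, under every schedule of nonnegative learning rates and batch sizes.
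\end{abstract}

\noindent\textbf{Keywords:} self-play, policy optimization, zero-sum game, last-iterate convergence

\section{Introduction}

Self-play is the standard way to train agents for competitive games \cite{silver,vinyals}. An agent plays an opponent drawn from a pool, estimates a policy gradient, and takes a step. The designer controls the pool, the choice of opponent and the learning rates. Since neural policies are awkward to average, one would like the final policy itself to be hard to beat.

We study two-player zero-sum games $\min_{x\in X}\max_{y\in Y}f(x,y)$ and measure a pair of policies by its duality gap
\begin{equation}
\Gap(x,y)=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y).
\end{equation}
A pair with gap at most $\eps$ is an \emph{$\eps$-equilibrium}. Neither player can gain more than $\eps$ by deviating from it.

Zhong, Zhou and Peng \cite{zzp} brought the perturbation method of Kallio and Ruszczy\'nski \cite{kallio} to this problem. Their learners $x,y$ follow gradients taken at $(x,v)$ and $(u,y)$, where $v,u$ are the hardest opponents in two candidate sets. Their main result \cite[Thm.~2]{zzp} states that, for convex-concave $f$, the last iterate is an $O(\eps)$-equilibrium with high probability.

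That result has two limitations. First, it assumes that a pair which no candidate can exploit cannot be exploited by any policy \cite[Assump.~B.4]{zzp}. The authors note that this is strong and suggest an $\eps$-cover to meet it. Such a cover is in general exponentially large in the dimension, and a trained population need not be one. For example, a population of identical agents never exposes its own weakness. Second, their proof allows order $\eps^{-2}$ iterations, and iteration $k$ uses order $k\eps^{-2}$ trajectories per candidate. This totals order $\eps^{-6}$, or $\tO(\eps^{-4})$ with a tighter union bound.

We remove both limitations and keep the form of the learners' update. Each learner is given an \emph{exploiter}, a policy that takes one gradient step against it per iteration. Our contributions are as follows.
\begin{enumerate}
\item With arbitrary candidate sets that contain the exploiter, the last iterate after $N$ iterations has gap $O(N^{-1/2}\log^{3/2}N)$ at any fixed confidence, plus a term for selection errors (Thm.~\ref{thm:pg}). That term vanishes if the exploiter is always selected. Up to logarithms, the whole run then costs as much as a single iteration in \cite{zzp} (Cor.~\ref{cor:samples}).
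\item For smooth payoffs and exact gradients, a lookahead opponent improves the rate to $O(N^{-1}\log^2N)$. This acceleration uses neither momentum nor anchoring (Thm.~\ref{thm:smooth}).
\item With one policy per player, no schedule of nonnegative learning rates and batch sizes achieves a gap below order $K^{-1/4}$ from $K$ samples (Thm.~\ref{thm:lower}). The benefit of a population is therefore polynomial.
\end{enumerate}

\section{Related Work}

Averaged iterates of stochastic mirror descent have gap $O(N^{-1/2})$ \cite{njls}. Averaged iterates of mirror-prox have gap $O(1/N+\sigma/\sqrt N)$ on smooth problems with noise level $\sigma$ \cite{jnt}. These rates are optimal \cite{ny,ouyang}. For multilinear payoffs, the average can also be made the played iterate \cite{clwz}. So our exponents are not new for unrestricted algorithms. What is new, to our knowledge, is that the last iterate of plain gradient steps on the original payoff attains them.

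Most last-iterate results modify the payoff or the update, and assume smoothness. With noise, the single-loop regularized or anchored methods of Zheng, Li and So \cite{zls} and of Kim and Alacaoglu \cite{kim} reach the exponent $1/4$. Recursive regularization reaches the exponent $1/2$ up to logarithms, by adding a sequence of quadratic penalties to a smooth problem \cite{chenluo,alacaoglu,leekim}. With exact gradients, the last iterate of constant-step extragradient has rate $\Theta(N^{-1/2})$ \cite{golowich,coz}, and anchoring improves this to $O(1/N)$ \cite{yoon}. Shugart and Altschuler \cite{shugart} make gradient descent-ascent converge through step sizes alone, some of which must be negative. Several of these works give guarantees of a different kind, such as residual bounds or bounds at every time. Ours is of the kind in \cite{zzp}: it concerns the final learners, and their training opponents need not converge.

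Training against an exploiter is an established idea. It is part of the AlphaStar league \cite{vinyals}, and exploitability descent \cite{lockhart} computes a best response at every step. The closest algorithms to ours are two-timescale gradient methods \cite{ljj,dfg}. They cover nonconvex problems, but require the fast player to track a best response and pay large powers of $1/\eps$ for it. For instance, Daskalakis, Foster and Golowich \cite{dfg} use order $\eps^{-12.5}$ episodes to bound the slow player's average exploitability in stochastic games. Our proof never asks the exploiter to track a best response.

Our analysis builds on the last-iterate theory of convex minimization \cite{shamir,jain}, where geometric decay has also been studied \cite{li}. We borrow the moving comparator of Zamani and Glineur \cite{zamani}, in the stochastic mirror form of Liu and Zhou \cite{liu}. The new step is to pair it with a comparator for the opponent that runs backward in time (Lemma~\ref{lem:two}). We handle the resulting dependence on future noise with the auxiliary sequence of \cite{njls}.

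\section{Method}

Player 1 chooses policy parameters $x\in X$ and Player 2 chooses $y\in Y$. The expected return of Player 2 is $f(x,y)$. Playing $x$ against $y$ yields gradient estimates $\hat\nabla_xf(x,y)$ and $\hat\nabla_yf(x,y)$, and a return $\hat f(x,y)$.

To cover the $\ell_1$ geometry of \cite{zzp}, we write updates as mirror steps. Fix a norm $\norm{\cdot}$ with dual $\norm{\cdot}_*$. Let $\psi$ be continuously differentiable and $1$-strongly convex on $X$ in this norm, and put
\[
V(p,x)=\psi(p)-\psi(x)-\ip{\nabla\psi(x)}{p-x},\qquad
P_x(g)=\argmin_{p\in X}\{\ip{g}{p}+V(p,x)\}.
\]
We use the same symbols on $Y$. For $\psi=\frac12\norm{\cdot}_2^2$, the point $P_x(g)$ is the projection of $x-g$, and every update in Alg.~\ref{alg} is a step of projected SGD.

\begin{algorithm}[h]
\small
\KwIn{$N$: iterations; $\eta_1,q$: initial learner rate and its decay; $\beta$: exploiter rate}
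Initialize learners $(x^1,y^1)$ and exploiters $(\tx^1,\ty^1)$ anywhere in $X\times Y$\;
\For{$k=1,\dots,N$}{
 Set $\eta_k=\eta_1q^{k-1}$\;
 Form any candidate sets with $\ty^k\in C_y^k\subseteq Y$ and $\tx^k\in C_x^k\subseteq X$\;
 Select opponents $v^k\in C_y^k$ and $u^k\in C_x^k$\;
 $x^{k+1}=P_{x^k}\big(\eta_k\hat\nabla_xf(x^k,v^k)\big)$, \quad $y^{k+1}=P_{y^k}\big(-\eta_k\hat\nabla_yf(u^k,y^k)\big)$\;
 $\ty^{k+1}=P_{\ty^k}\big(-\beta\hat\nabla_yf(x^k,\ty^k)\big)$, \quad $\tx^{k+1}=P_{\tx^k}\big(\beta\hat\nabla_xf(\tx^k,y^k)\big)$\;
}
\Return $(x^{N+1},y^{N+1})$\;
\caption{Annealed self-play with one exploiter per learner.}
\label{alg}
\end{algorithm}

The game $f=xy$ gives some intuition. For fixed rates, the continuous-time dynamics of $(x,\ty)$ cycle on an ellipse $x^2/\eta+\ty^2/\beta=\text{const}$. Lowering $\eta$ does not stop the cycle, but it flattens the ellipse onto the line $x=0$. The exploiter keeps moving while the learner settles.

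The other candidates may be past policies, other learners or anything else. The selection rule enters our bound only through the \emph{slacks}
\begin{equation}
S_x=\frac1N\sum_{k=1}^N\big[f(x^k,\ty^k)-f(x^k,v^k)\big],\qquad
S_y=\frac1N\sum_{k=1}^N\big[f(u^k,y^k)-f(\tx^k,y^k)\big].
\end{equation}
They measure how much easier the selected opponents are than the exploiters. We consider three rules, stated for $v^k$ and applied symmetrically to $u^k$.
\begin{itemize}
\item \textbf{Exploiter rule.} Take $v^k=\ty^k$. One trajectory serves both a learner and its exploiter, so an iteration uses two trajectories.
\item \textbf{Greedy rule.} Take $v^k\in\argmax_{v\in C_y^k}\hat f(x^k,v)$, as in \cite{zzp}. If all evaluations are accurate to within $\eps'$, then $S_x,S_y\le2\eps'$.
\item \textbf{Softmax rule.} List the candidates as $c_1^k=\ty^k,c_2^k,\dots,c_n^k$. Draw $v^k=c_i^k$ with probability proportional to $\exp\big(\kappa\sum_{j<k}\hat f(x^j,c_i^j)\big)$, where each $\hat f$ comes from a single fresh trajectory.
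\end{itemize}

For smooth payoffs we use a \emph{lookahead variant}, a predictor-corrector step in the style of \cite{korpelevich,chenteboulle}. It replaces the selection of $v^k$ and the updates of $x$ and $\ty$ by
\begin{equation}\label{eq:look}
\begin{gathered}
v^k=P_{\ty^k}\big(-\beta\hat\nabla_yf(x^k,\ty^k)\big),\qquad
x^{k+1}=P_{x^k}\big(\eta_k\hat\nabla_xf(x^k,v^k)\big),\\
\ty^{k+1}=P_{\ty^k}\big(-\beta\hat\nabla_yf(x^{k+1},\ty^k)\big),
\end{gathered}
\end{equation}
and does the same for $u^k$, $y$ and $\tx$ with the roles exchanged.

\section{Convergence Analysis}

We give finite-time bounds for both versions. All proofs are in the appendix. The notation $\tO$ hides factors polylogarithmic in $1/\eps$, $1/\delta$ and the constants $D,G,L,R$ below.

\begin{assumption}\label{a:game}
$X,Y\subseteq\mathbb R^d$ are nonempty, compact and convex, and $V\le D^2/2$ on $X\times X$ and on $Y\times Y$. The payoff $f$ is convex in $x$ and concave in $y$.
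\end{assumption}

\begin{assumption}\label{a:grad}
The estimates $\hat\nabla_xf(x,y)$ and $\hat\nabla_yf(x,y)$ have dual norm at most $G$. Their conditional means given the past are a subgradient of $f(\cdot,y)$ at $x$ and a supergradient of $f(x,\cdot)$ at $y$, respectively.
\end{assumption}

In the Euclidean case, $D$ is a bound on the diameters. The first theorem covers exact gradients, as the case $\sigma=0$.

\begin{theorem}[Convergence with smooth payoffs]\label{thm:smooth}
Let A\ref{a:game} and A\ref{a:grad} hold. Suppose that $\nabla_xf$ and $\nabla_yf$ are $L$-Lipschitz in each argument, where $L\ge G/D$. Suppose the estimates are conditionally unbiased for these gradients, with conditional mean squared error at most $\sigma^2$ in the dual norm. For $N\ge4$, run the lookahead variant with
\[
H=2L+\frac\sigma D\sqrt{\frac N{\ln N}},\qquad \beta=\frac1H,\qquad \eta_1=\frac1{4H},\qquad q=N^{-2/N}.
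\]
Then
\[
\E\Gap(x^{N+1},y^{N+1})\le70\left(\frac{LD^2\ln^2N}{N}+\frac{\sigma D\ln^{3/2}N}{\sqrt N}\right).
\]
\end{theorem}

Our main theorem needs no smoothness and holds with high probability.

\begin{theorem}[Convergence with policy gradients]\label{thm:pg}
Let A\ref{a:game} and A\ref{a:grad} hold. For $N\ge3$, run Alg.~\ref{alg} with any candidate sets, any selection rule, and
\[
\eta_1=\frac D{G\sqrt N},\qquad q=N^{-1/N},\qquad \beta=\frac DG\sqrt{\frac{\ln N}N}.
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Gap(x^{N+1},y^{N+1})\le\frac{18\,GD\ln N}{\sqrt N}\Big(\sqrt{\ln N}+\sqrt{\ln(2/\delta)}\Big)+\frac54\ln N\cdot\max\{S_x+S_y,0\}.
\]
\end{theorem}

\begin{corollary}[Sample complexity]\label{cor:samples}
Under A\ref{a:game} and A\ref{a:grad}, for $\eps\le GD$, Alg.~\ref{alg} returns an $\eps$-equilibrium with probability at least $1-\delta$ using the following total numbers of trajectories.
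\begin{enumerate}
\item[(a)] With the exploiter rule, $\tO(G^2D^2/\eps^2)$.
\item[(b)] With the softmax rule on $n\ge2$ candidates, $\tO\big(n(G^2D^2+R^2\ln n)/\eps^2\big)$. Here returns are unbiased and bounded by $R$ in absolute value, $\kappa=R^{-1}\sqrt{2\ln n/N}$, and $\tO$ also hides $\log\log n$ factors.
\item[(c)] Suppose $d\ge3$, the sets have $\ell_1$-diameter at most $D_1$, and the estimates have $\ell_\infty$-norm at most $G_\infty$. A suitable $\psi$ turns (a) into $\tO(G_\infty^2D_1^2\ln d/\eps^2)$.
\end{enumerate}
\end{corollary}

\textbf{Discussion.} Part (c) is the setting of \cite[Thm.~2]{zzp} without the assumption on candidates. Their bounds on $\hat Q$ and $\nabla\log\pi$ supply $G_\infty$, and they spend at least order $G_\infty^2D_1^2\ln d/\eps^2$ trajectories in \emph{each} iteration. With their Euclidean update, part (a) gives $\tO(dG_\infty^2D_1^2/\eps^2)$ in total. Thm.~\ref{thm:pg} also applies to every pair of learners in a population whose members serve as one another's candidates.

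In Euclidean geometry, the rate $GD/\sqrt N$ cannot be improved even when $f$ does not depend on $y$ \cite{ny}. Deterministic first-order methods cannot improve the rate $LD^2/N$ \cite{ouyang}. Both theorems are thus optimal up to logarithms. Euclidean batches of size $m$ give $\sigma^2\le G^2/m$. Hence Thm.~\ref{thm:smooth} reaches expected gap $\eps$ with $\tO(LD^2/\eps)$ updates and $\tO(LD^2/\eps+G^2D^2/\eps^2)$ trajectories.

\section{Matching Pennies}

The experiments in \cite{zzp} show self-play with the latest agent cycling in Matching Pennies. We report no experiments. Instead we prove that no tuning of this baseline can match Thm.~\ref{thm:pg}.

Write the game as $f(x,y)=xy$ on $[-1,1]^2$, where each coordinate is $2\Pr(\text{heads})-1$. One sample returns $(y+\xi,x+\zeta)$, with $\xi,\zeta$ independent uniform signs. Assumptions A\ref{a:game} and A\ref{a:grad} hold with $D=G=2$. A single pair of learners runs
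\begin{equation}\label{eq:single}
x^{k+1}=\Pi\big(x^k-\alpha_k(y^k+\bar\xi_k)\big),\qquad
y^{k+1}=\Pi\big(y^k+\beta_k(x^k+\bar\zeta_k)\big).
\end{equation}
Here $\Pi$ projects onto $[-1,1]$, and $\bar\xi_k,\bar\zeta_k$ average the noise of $m_k$ samples. Zero rates are allowed, so alternating and two-timescale updates are included.

\begin{theorem}[One pair is not enough]\label{thm:lower}
Fix any start with $\norm{(x^1,y^1)}_2\ge1/2$ and any deterministic $\alpha_k,\beta_k\ge0$ and $m_k\ge1$, for $k=1,\dots,N$. Let $K=\sum_km_k$. Then \eqref{eq:single} satisfies
\[
\Pr\Big[\Gap(x^{N+1},y^{N+1})>\tfrac1{30}K^{-1/4}\Big]\ge\tfrac1{16}.
\]
\end{theorem}

A third policy already gives the exponent $1/2$. Under the exploiter rule, the two halves of Alg.~\ref{alg} do not interact and may start anywhere. So one can first train $y$ with $x$ as its exploiter, then freeze $y$ and train $x$ against a third policy. For gradient play with prescribed nonnegative rates, three policies are therefore necessary and sufficient for the optimal exponent.

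\section{Conclusion}

One exploiter per learner, together with a decaying learner rate, replaces the richness assumption of perturbation-based self-play and makes its last iterate optimal up to logarithms. We do not know whether the logarithms are necessary for this algorithm. The schedule depends on the horizon, and we claim nothing about intermediate iterates. As in \cite{zzp}, the payoff must be convex-concave, so general neural policies remain outside the theory.

\appendix
\section{Proofs}

By A\ref{a:game}, both sets have diameter at most $D$. By A\ref{a:grad}, $f$ is $G$-Lipschitz in each argument. The minimax theorem then gives a saddle point $(x^*,y^*)$, with value $f^*$. Put $\phi(x)=\max_yf(x,y)$. Then
\[
\Gap(x,y)=\big[\phi(x)-f^*\big]+\big[f^*-\min_{x'}f(x',y)\big].
\]
We bound the first bracket. The second is the same quantity for the game $(y,x)\mapsto-f(x,y)$, under which the algorithm is symmetric. Throughout, $\ell=\ln N\ge1$ and $\lambda=(1-q)/q$.

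For $x^+=P_x(g)$ and every feasible $p$, the optimality condition for $x^+$ gives
\begin{equation}\label{eq:three}
\ip g{x^+-p}\le V(p,x)-V(p,x^+)-V(x^+,x).
\end{equation}
Strong convexity gives $V(p,x)\ge\frac12\norm{p-x}^2$. Hence
\begin{equation}\label{eq:step}
\ip g{x-p}\le V(p,x)-V(p,x^+)+\tfrac12\norm g_*^2,\qquad \norm{x^+-x}\le\norm g_*,
\end{equation}
where the second bound comes from \eqref{eq:three} with $p=x$. Note also that $V$ is convex in its first argument.

Given points $p_1,\dots,p_N\in X$ and the opponents $v^1,\dots,v^N$, define a forward and a backward sequence:
\begin{equation}\label{eq:zw}
\begin{aligned}
z_0&=x^*, & z_k&=qz_{k-1}+(1-q)p_k,\\
w_{N+1}&\in\argmax_{y\in Y}f(z_N,y),\qquad & w_k&=qw_{k+1}+(1-q)v^k.
\end{aligned}
\end{equation}
The algorithm computes neither sequence. The next three lemmas hold on every sample path.

\begin{lemma}[Forward and backward comparators]\label{lem:two}
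$\displaystyle\phi(z_N)-f^*\le\lambda\sum_{k=1}^N\big[f(p_k,w_k)-f(z_k,v^k)\big]$.
\end{lemma}
\begin{proof}
Concavity in $y$ and convexity in $x$ give
\[
qf(z_k,w_{k+1})+(1-q)f(z_k,v^k)\le f(z_k,w_k)\le qf(z_{k-1},w_k)+(1-q)f(p_k,w_k).
\]
Therefore $f(z_k,w_{k+1})-f(z_{k-1},w_k)\le\lambda[f(p_k,w_k)-f(z_k,v^k)]$. The left sides sum to $\phi(z_N)-f(x^*,w_1)$, and $f(x^*,w_1)\le f^*$.
\end{proof}

\begin{lemma}[Telescoping for the exploiter]\label{lem:exp}
Let $A_1,\dots,A_N$ be affine functions on $Y$, and let $U_1,\dots,U_{N+1}\colon Y\to[0,\bar U]$. If $A_k\le U_k-U_{k+1}$ on $Y$ for all $k$, then
\[
\sum_{k=1}^NA_k(w_k)\le\bar U\big(1+(1-q)N\big).
\]
\end{lemma}
\begin{proof}
Let $\mu_{N+1}$ be the point mass at $w_{N+1}$. Let $\mu_k$ be the mixture of $\mu_{k+1}$, with weight $q$, and the point mass at $v^k$, with weight $1-q$. Then $\mu_k$ has mean $w_k$. Put $I_k=\int U_k\,d\mu_k\in[0,\bar U]$. Since $U_{k+1}\ge0$,
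\[
A_k(w_k)=\int A_k\,d\mu_k\le I_k-qI_{k+1}\le I_k-I_{k+1}+(1-q)\bar U.
\]
Sum over $k$.
\end{proof}

\begin{lemma}[Telescoping for the learner]\label{lem:learn}
Let $p_k\in\{x^k,x^{k+1}\}$, and put $T_k=\big[qV(z_{k-1},x^k)-V(z_k,x^{k+1})\big]/\eta_k$. Then
\[
\lambda\sum_{k=1}^NT_k\le\frac{(1-q)D^2}{2\eta_1},\qquad
\phi(x^{N+1})\le\phi(z_N)+GDq^N+G^2N\eta_1q^{N-1}.
\]
\end{lemma}
\begin{proof}
Since $q/\eta_{k+1}=1/\eta_k$, the sum of the $T_k$ telescopes to at most $qV(x^*,x^1)/\eta_1$. This gives the first claim.

Put $d_k=\norm{x^{k+1}-z_k}$. The vector $x^{k+1}-z_k$ equals $q(x^k-z_{k-1})$ plus either $x^{k+1}-x^k$ or $q(x^{k+1}-x^k)$, according to the choice of $p_k$. By \eqref{eq:step}, $d_k\le qd_{k-1}+\eta_kG$. Hence $d_N\le Dq^N+GN\eta_1q^{N-1}$. The second claim follows because $\phi$ is $G$-Lipschitz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Take $p_k=x^{k+1}$ in \eqref{eq:zw}, and put $\Delta_k=\norm{x^{k+1}-x^k}$. For $N\ge4$ we have $q\ge1/2$, $1-q\le2\ell/N$ and $\lambda\le4\ell/N$. Write the three estimates in \eqref{eq:look}, in order, as
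\[
\hat h'_k=h'_k+\zeta'_k,\qquad \hat g_k=g_k+\xi_k,\qquad \hat h_k=h_k+\zeta_k,
\]
where $h'_k,g_k,h_k$ are the true gradients.

\textbf{The learner.} Convexity and smoothness give
\[
f(x^{k+1},v^k)-f(z_k,v^k)\le\ip{g_k}{x^{k+1}-z_k}+\tfrac L2\Delta_k^2.
\]
We have $V(z_k,x^k)\le qV(z_{k-1},x^k)+(1-q)V(x^{k+1},x^k)$ and $q/\eta_k\ge2H$. So \eqref{eq:three} yields
\[
\ip{\hat g_k}{x^{k+1}-z_k}\le T_k-\frac q{\eta_k}V(x^{k+1},x^k)\le T_k-H\Delta_k^2.
\]
Since $x^{k+1}-z_k=q(x^k-z_{k-1})+q(x^{k+1}-x^k)$, Young's inequality gives
\[
-\ip{\xi_k}{x^{k+1}-z_k}\le\tfrac H4\Delta_k^2+r_k,\qquad r_k:=\frac{\norm{\xi_k}_*^2}H-q\ip{\xi_k}{x^k-z_{k-1}}.
\]
Combining these with $L\le H/2$, we obtain
\begin{equation}\label{eq:s1}
f(x^{k+1},v^k)-f(z_k,v^k)\le T_k-\tfrac H2\Delta_k^2+r_k.
\end{equation}

\textbf{The exploiter.} For all $w\in Y$, concavity and smoothness give
\begin{equation}\label{eq:s2}
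f(x^{k+1},w)-f(x^{k+1},v^k)\le\ip{h_k}{w-v^k}+\tfrac L2\norm{v^k-\ty^k}^2.
\end{equation}
Apply \eqref{eq:three} to the step defining $\ty^{k+1}$ with $p=w$, and to the step defining $v^k$ with $p=\ty^{k+1}$. Adding the two gives
\begin{align*}
\ip{\hat h_k}{w-v^k}\le{}&H\big[V(w,\ty^k)-V(w,\ty^{k+1})\big]-\tfrac H2\norm{v^k-\ty^k}^2\\
&+\ip{\hat h_k-\hat h'_k}{\ty^{k+1}-v^k}-\tfrac H2\norm{\ty^{k+1}-v^k}^2.
\end{align*}
The second line is at most
\[
\frac{\norm{\hat h_k-\hat h'_k}_*^2}{2H}\le\frac3{2H}\big(L^2\Delta_k^2+\norm{\zeta_k}_*^2+\norm{\zeta'_k}_*^2\big).
\]
Define an auxiliary sequence in $Y$ by $s^1=\ty^1$ and $s^{k+1}=P_{s^k}(\beta\zeta_k)$. By \eqref{eq:step},
\[
\ip{\zeta_k}{s^k-w}\le H\big[V(w,s^k)-V(w,s^{k+1})\big]+\frac{\norm{\zeta_k}_*^2}{2H}.
\]
Put $U_k(w)=H[V(w,\ty^k)+V(w,s^k)]\in[0,HD^2]$ and
\[
r'_k=\frac{4\norm{\zeta_k}_*^2+3\norm{\zeta'_k}_*^2}{2H}+\ip{\zeta_k}{v^k-s^k}.
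\]
We have $\ip{h_k}{w-v^k}=\ip{\hat h_k}{w-v^k}+\ip{\zeta_k}{s^k-w}+\ip{\zeta_k}{v^k-s^k}$ and $3L^2/(2H)\le H/2$. So the right side of \eqref{eq:s2}, which is affine in $w$, is at most $U_k(w)-U_{k+1}(w)+\frac H2\Delta_k^2+r'_k$. Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:s3}
\sum_k\big[f(x^{k+1},w_k)-f(x^{k+1},v^k)\big]\le HD^2(1+2\ell)+\sum_k\big(\tfrac H2\Delta_k^2+r'_k\big).
\end{equation}

\textbf{Combining the two.} Insert \eqref{eq:s1} and \eqref{eq:s3} into Lemma~\ref{lem:two}. The terms in $\Delta_k^2$ cancel. The vectors $x^k-z_{k-1}$ and $v^k-s^k$ are determined before $\xi_k$ and $\zeta_k$, respectively, are drawn. Hence $\E(r_k+r'_k)\le9\sigma^2/(2H)$. Also, $q^N=N^{-2}$ and $G\le LD$ give $GDq^N+G^2N\eta_1q^{N-1}\le HD^2/N$. By Lemma~\ref{lem:learn},
\begin{align*}
\E\phi(x^{N+1})-f^*&\le\frac{HD^2}N\big(4\ell+12\ell^2+1\big)+\frac{18\ell\sigma^2}H\\
&\le\frac{17HD^2\ell^2}N+\frac{18\ell\sigma^2}H
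\le\frac{34LD^2\ell^2}N+\frac{35\sigma D\ell^{3/2}}{\sqrt N}.
\end{align*}
Adding the bound for Player 2 proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:pg}}

Take $p_k=x^k$ in \eqref{eq:zw}. Since $\ell/N\le1/e$, we have $1-q\le\ell/N$, $\lambda\le5\ell/(4N)$ and $1/q\le3/2$. Let $\mathcal F_k$ be the history up to and including the selection of opponents in iteration $k$. Write
\[
\hat\nabla_xf(x^k,v^k)=g_k+\xi_k,\qquad \hat\nabla_yf(x^k,\ty^k)=h_k+\zeta_k,
\]
where $g_k,h_k$ are the conditional means given $\mathcal F_k$. Then $\norm{\xi_k}_*,\norm{\zeta_k}_*\le2G$. Split the summand in Lemma~\ref{lem:two} as
\[
\big[f(x^k,v^k)-f(z_k,v^k)\big]+\big[f(x^k,w_k)-f(x^k,\ty^k)\big]+\big[f(x^k,\ty^k)-f(x^k,v^k)\big].
\]
The third bracket sums to $NS_x$.

\textbf{The learner.} Convexity of $V$ gives $V(z_k,x^k)\le qV(z_{k-1},x^k)$. By \eqref{eq:step},
\[
f(x^k,v^k)-f(z_k,v^k)\le\ip{g_k}{x^k-z_k}\le T_k+\tfrac12\eta_kG^2-\ip{\xi_k}{x^k-z_k}.
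\]

\textbf{The exploiter.} Let $s^1=\ty^1$ and $s^{k+1}=P_{s^k}(\beta\zeta_k)$. Put $U_k(w)=[V(w,\ty^k)+V(w,s^k)]/\beta$, which lies in $[0,D^2/\beta]$. For all $w\in Y$, two applications of \eqref{eq:step} give
\begin{align*}
\ip{h_k}{w-\ty^k}&=\ip{h_k+\zeta_k}{w-\ty^k}+\ip{\zeta_k}{s^k-w}+\ip{\zeta_k}{\ty^k-s^k}\\
&\le U_k(w)-U_{k+1}(w)+\tfrac52\beta G^2+\ip{\zeta_k}{\ty^k-s^k}.
\end{align*}
By concavity and Lemma~\ref{lem:exp},
\[
\sum_k\big[f(x^k,w_k)-f(x^k,\ty^k)\big]\le\frac{D^2}\beta(1+\ell)+\tfrac52\beta G^2N+\sum_k\ip{\zeta_k}{\ty^k-s^k}.
\]

\textbf{The noise.} The points $w_k$, which depend on the future, no longer appear on the right sides. The points $x^k,z_k,\ty^k,s^k$ are $\mathcal F_k$-measurable. So the terms $\ip{\zeta_k}{\ty^k-s^k}-\ip{\xi_k}{x^k-z_k}$ are martingale differences, each bounded by $4GD$ in absolute value. By the Azuma--Hoeffding inequality, their sum is at most $4GD\sqrt{2N\ln(2/\delta)}$ with probability at least $1-\delta/2$.

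\textbf{Combining the bounds.} On this event, Lemmas~\ref{lem:two} and~\ref{lem:learn}, with $q^N=1/N$ and $\lambda\sum_k\eta_k\le\eta_1/q$, give
\begin{align*}
\phi(x^{N+1})-f^*-\lambda NS_x\le{}&\frac{(1-q)D^2}{2\eta_1}+\frac{\eta_1G^2}{2q}+\frac{\lambda D^2(1+\ell)}\beta+\frac52\lambda N\beta G^2\\
&+\frac{GD}N+\frac{\eta_1G^2}q+4\lambda GD\sqrt{2N\ln(2/\delta)}.
\end{align*}
In units of $GD/\sqrt N$, the seven terms are at most
\[
\tfrac12\ell,\quad\tfrac34,\quad\tfrac52\ell^{3/2},\quad\tfrac{25}8\ell^{3/2},\quad\tfrac1{\sqrt3},\quad\tfrac32,\quad5\sqrt2\,\ell\sqrt{\ln(2/\delta)}.
\]
Their sum is at most $9\ell\big(\sqrt\ell+\sqrt{\ln(2/\delta)}\big)$. Add the bound for Player 2, take a union bound, and use $\lambda N\le5\ell/4$. \qed

\subsection{Proof of Corollary~\ref{cor:samples}}

(a) The slacks vanish and the run uses $2N$ trajectories. Apply Thm.~\ref{thm:pg}.

(b) Let $\pi^k$ be the sampling distribution and let $\hat f^k_i=\hat f(x^k,c_i^k)$. For any gains in $[-R,R]$, exponential weights satisfies \cite[Thm.~2.2]{cbl}
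\[
\sum_k\big(\hat f_1^k-\ip{\pi^k}{\hat f^k}\big)\le\frac{\ln n}\kappa+\frac{\kappa R^2N}2=R\sqrt{2N\ln n}.
\]
Consider the difference between $f(x^k,\ty^k)-f(x^k,v^k)$ and the $k$th summand. It has mean zero given the history up to the formation of the $k$th candidate sets, and it is bounded by $4R$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/4$,
\[
S_x\le R\Big(\sqrt{2\ln n}+4\sqrt{2\ln(4/\delta)}\Big)\Big/\sqrt N.
\]
The same holds for $S_y$. Apply Thm.~\ref{thm:pg} with $\delta/2$. An iteration uses at most $2n+4$ trajectories.

(c) Let $p=1+1/\ln d\in(1,2]$. The function $\frac12\norm\cdot_p^2$ is $(p-1)$-strongly convex in $\norm\cdot_p$ \cite{bcl}, and $\norm\cdot_p\le\norm\cdot_1\le e\norm\cdot_p$. Hence $\psi(x)=\frac12e^2\ln d\,\norm{x-x^1}_p^2$ is $1$-strongly convex in $\norm\cdot_1$. The Bregman divergence of $\frac12\norm\cdot_p^2$ between $a$ and $b$ is at most $\frac12(\norm a_p+\norm b_p)^2$. So $V\le2e^2D_1^2\ln d$ on $X\times X$, and the same construction works on $Y$. Apply (a) with $D=2eD_1\sqrt{\ln d}$ and $G=G_\infty$. \qed

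\subsection{Proof of Theorem~\ref{thm:lower}}

The starting point is that nonnegative steps cannot shrink area in this game, the obstruction behind the deterministic, unconstrained impossibility result in \cite{shugart}. We must also handle the projection, which does shrink area, and the noise. Norms in this proof are Euclidean or spectral, and $\norm\cdot_F$ is the Frobenius norm.

Put $\eps=K^{-1/4}/30$ and $\theta_k=(x^k,y^k)^\top$. Note that $\Gap(x,y)=|x|+|y|\ge\norm{(x,y)}$. The point $\theta_{k+1}$ is the projection onto $[-1,1]^2$ of $J_k\theta_k+\nu_k$, where
\[
J_k=\begin{pmatrix}1&-\alpha_k\\ \beta_k&1\end{pmatrix},\qquad
\nu_k=\begin{pmatrix}-\alpha_k\bar\xi_k\\ \beta_k\bar\zeta_k\end{pmatrix}.
\]
Let $M_{N+1}=I$ and $M_k=M_{k+1}J_k$. These are $2\times2$ matrices with determinant at least $1$, so $\norm{M_k^{-1}}\le\norm{M_k}$. Put $Z_k=\sum_{j=k}^NM_{j+1}\nu_j$, with $Z_{N+1}=0$. The columns of $M_j-M_{j+1}$ are $\beta_j$ times the second column of $M_{j+1}$ and $-\alpha_j$ times its first. Therefore
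\[
\E\norm{Z_k}^2=\sum_{j=k}^N\frac{\norm{M_j-M_{j+1}}_F^2}{m_j}.
\]
Let $t\in\{1,\dots,N+1\}$ be the smallest index with $\E\norm{Z_t}^2\le4\eps^2$. It is deterministic. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:M}
\norm{M_k}\le1+\sum_{j=k}^N\norm{M_j-M_{j+1}}_F\le1+2\eps\sqrt K\qquad(k\ge t).
\end{equation}
Let $\mathcal S=\{\norm{\theta_{N+1}}\le\eps\}$ and $\mathcal E=\{\max_{k\ge t}\norm{Z_k}\le12\eps\}$. It suffices to show that $\Pr(\mathcal S^c)\ge1/16$. Kolmogorov's maximal inequality, applied to the independent summands in reverse order, gives $\Pr(\mathcal E^c)\le1/36$.

\textbf{Success rules out late projections.} On $\mathcal S\cap\mathcal E$, we claim that for $k=N+1,N,\dots,t$,
\begin{equation}\label{eq:back}
\theta_{N+1}=M_k\theta_k+Z_k\qquad\text{and}\qquad\norm{\theta_k}<1/2.
\end{equation}
This is clear for $k=N+1$. Suppose it holds for $k+1$. Then $\theta_{k+1}$ is interior, so the projection in step $k$ was inactive and the identity holds for $k$. If $k\ge t$, then \eqref{eq:M} gives
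\[
\norm{\theta_k}\le13\eps\big(1+2\eps\sqrt K\big)\le\tfrac{13}{30}+\tfrac{26}{900}<\tfrac12.
\]
This proves the claim. When $t>1$, the argument also gives the identity in \eqref{eq:back} for $k=t-1$.

\textbf{Case (1): $t=1$.} Here \eqref{eq:back} contradicts $\norm{\theta_1}\ge1/2$. So $\mathcal S\cap\mathcal E$ is empty and $\Pr(\mathcal S)\le1/36$.

\textbf{Case (2): $t>1$.} Put $Z=Z_{t-1}$ and $c=M_{t-1}\theta_{t-1}$. They are independent, and $\E\norm Z^2>4\eps^2$. The vector $Z$ is a sum of fixed vectors $b_i$ with independent uniform signs, so
\[
\E\norm Z^4=\Big(\sum_i\norm{b_i}^2\Big)^2+2\sum_{i\ne j}\ip{b_i}{b_j}^2\le3\big(\E\norm Z^2\big)^2.
\]
The Paley--Zygmund inequality gives $\Pr(\norm Z>\eps)\ge(3/4)^2/3=3/16$. When $\norm Z>\eps$, at least one of $c+Z$ and $c-Z$ has norm greater than $\eps$. By the symmetry of $Z$, $\Pr(\norm{c+Z}>\eps)\ge3/32$. This event is disjoint from $\mathcal S\cap\mathcal E$, on which $\theta_{N+1}=c+Z$. Hence
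\[
\Pr(\mathcal S^c)\ge\tfrac3{32}-\tfrac1{36}>\tfrac1{16}. \tag*{\qed}
\]

\begin{remark}
Thm.~\ref{thm:pg} allows any starting point, so Alg.~\ref{alg} can be run indefinitely in cycles of lengths $4,8,16,\dots$. Use the exploiter rule and take $\delta=(i+1)^{-2}$ in cycle $i$. By the Borel--Cantelli lemma, almost surely the pair at the end of a cycle has gap $O(K^{-1/2}\log^{3/2}K)$, where $K$ counts all trajectories so far. Every limit point of these pairs is then an exact equilibrium.
\end{remark}

\end{document}
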